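# A Polynomial-Time Algorithm for "Nonnegative ICA" Without Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the blind separation of nonnegative sources that may depend strongly on one another. We replace the independence assumption of nonnegative independent component analysis (ICA) by the requirement that each source remain well grounded, in a quantitative sense, when the other sources are given. Under this condition and a bound on the fourth moment of each source, we prove that any invertible mixture of $n$ sources can be separated to accuracy $\epsilon$ with time and sample size polynomial in $n/\epsilon$. No initial estimate is needed, and no separate assumption is made on the source covariance. The sources need not be sparse or bounded, and their joint density may vanish continuously at the edge of its support. The proof uses a Lipschitz coupling of the data to a Gaussian vector to reduce the search for nonnegative outputs to a semidefinite program and polynomially many random trials.**

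***Index Terms*—Blind source separation, dependent component analysis, nonnegative independent component analysis, nonnegative matrix factorization, semidefinite programming.**

## I. Introduction

Blind source separation starts from independent observations of a vector

$$\mathbf x=\mathbf A\mathbf s \tag{1}$$

where $\mathbf s=(s_1,\ldots,s_n)^T$ holds the sources and $\mathbf A$ is an unknown invertible $n\times n$ matrix. The aim is to recover the sources up to order and scale. In independent component analysis (ICA), the $s_i$ are assumed to be independent [1].

For nonnegative sources there is another route. Call $s_i\ge0$ *well grounded* if it falls below every positive level with positive probability. Plumbley [2] showed that independent well-grounded sources can be identified by rotating the whitened data until all outputs are nonnegative. Plumbley and Oja [3] proposed the "nonnegative PCA" rule for this purpose, and other learning rules followed [4], [5]. They suggested that independence was more than the method needed, and they identified covariance between sources, common in images, as a main obstacle to its use. This raises a basic question: can well-groundedness take the place of independence altogether?

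We show that it can, if it holds conditionally. Let $\mathbf s_{-i}$ denote the sources other than $s_i$. We call nonnegative sources *conditionally well grounded*, with constant $\gamma\in(0,1)$, if for every $i$ and every $t>0$

$$\Pr(s_i\le t/2\mid\mathbf s_{-i})\ \ge\ \gamma\,\Pr(s_i\le t\mid\mathbf s_{-i}) \tag{2}$$

almost surely. For independent sources this holds, for some $\gamma$, whenever each source has an atom at zero or a density comparable to a power of $t$ near zero. It also holds for many strongly dependent sources (Section IV). We fix the scale of the sources and bound their fourth moments by assuming

$$E\{s_i\}=1,\qquad E\{s_i^4\}\le\kappa. \tag{3}$$

Our main result is that (2) and (3) alone permit separation in polynomial time.

Earlier guarantees use other kinds of structure. Polynomial-time algorithms are known for independent sources [6], [7] and for special dependent laws, such as the uniform law on a simplex [8]. Nonnegative matrix factorization is NP-hard in general [9]. It becomes tractable when some observations contain a single source [10], [11], or when observations lie on suitably filled faces of the source simplex [12]. Li and Liang [13] allow strong correlations, but require sparsity and a starting point near the solution. Volume criteria identify dependent sources under weaker geometric conditions, but lead to nonconvex problems [14]. Under (2) and (3) there may be no observation on any face, and the form of the source moments is unknown.

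Our approach is to search among the weight vectors whose outputs are nonnegative on the sample. This set is convex, but in high dimensions it has many spurious extreme points, whose outputs are nearly Gaussian. We show that the data can be coupled to a Gaussian vector so that their conditional mean is a Lipschitz, and nearly linear, function of that vector. It follows that the weight vectors of interest fall into polynomially many small clusters, once a subspace of small relative dimension is ignored. A semidefinite program lets us sample these clusters without knowing the coupling.

Several tools are borrowed. The coupling combines Knothe's construction [15] with a theorem of Gozlan and Juillet [16]. Random contractions that succeed with inverse polynomial probability come from work on tensor decomposition [17], [18], and the Gaussian shift argument is the one used for the dual Sudakov inequality [19].

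In the following sections we describe the algorithm and state the theorem, analyze its two steps in turn, and then give examples of sources to which it applies.

## II. Algorithm and Main Theorem

Throughout, $n\ge2$ and $0<\epsilon<1/2$. A *constant* depends only on $\gamma$ and $\kappa$, and $C$ denotes a constant that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the root mean square of a random quantity. Sample averages are written $\hat E$, and $y_-=\max(0,-y)$. Parameters left unspecified here are fixed in Section III.

### A. Pre-Whitening

From a first batch of observations we form $\mathbf V=(\hat E\{\mathbf x\mathbf x^T\})^{-1/2}$ and put $\mathbf z=\mathbf V\mathbf x$. No mean is subtracted. We need only the rough bound

$$\tfrac12\mathbf I\preceq E\{\mathbf z\mathbf z^T\}\preceq2\mathbf I. \tag{4}$$

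Let $\mathbf a_i$ be the columns of $\mathbf{VA}$ and $\mathbf w_i^T$ the rows of its inverse, so that $s_i=\mathbf w_i^T\mathbf z$. The vectors $\mathbf w_i$, which we wish to find, need not be orthogonal. Any weight vector $\mathbf w$ has output

$$y_{\mathbf w}=\mathbf w^T\mathbf z=\sum_jh_js_j,\qquad h_j=\mathbf a_j^T\mathbf w.$$

Lemma 1 will supply constants $c_0\in(0,1)$ and $R\ge1$, with $|\mathbf a_i|\le R$ and $|\mathbf w_i|\le R/2$.

The algorithm has $n$ rounds, each of which finds one source. At the start of a round we hold estimates $\hat{\mathbf w}_j$ for the sources in some set $\mathcal J$, and $r=n-|\mathcal J|$ sources remain. Let the columns of the $n\times r$ matrix $\mathbf U$ be an orthonormal basis for the orthogonal complement of these estimates. We draw a fresh batch $\mathbf z_1,\ldots,\mathbf z_p$ and define

$$\mathcal K=\{\mathbf w:\ |\mathbf w|\le R,\ \ \mathbf w^T\mathbf z_k\ge0\text{ for all }k\}$$

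$$\mathcal K_1=\{\mathbf w\in\mathcal K:\ \hat E\{y_{\mathbf w}\}\le1+\rho\}$$

where $\rho\in(0,1)$ is a small constant.

### B. Search Step

Let $d$ be an even constant. We look for polynomials $\omega_1,\ldots,\omega_p$ in $\mathbf v\in\mathbb R^r$, each a sum of squares and of degree at most $d$, and for a vector polynomial $\boldsymbol\chi$ of degree at most $d-2$. These determine coefficients through the identity

$$\frac1p\sum_k\omega_k(\mathbf v)\mathbf z_k+(1-|\mathbf v|^2)\boldsymbol\chi(\mathbf v)=\mathbf t_0+\mathbf M\mathbf v+\sum_{j=2}^d\mathbf T_j[\mathbf v]\,\mathbf v^{\otimes(j-1)}. \tag{5}$$

Here $\mathbf T_j[\mathbf v]=\sum_av_a\mathbf T_{ja}$, where the $n\times r^{j-1}$ matrices $\mathbf T_{ja}$ are the slices of the coefficient tensor of degree $j$, taken symmetric in its $\mathbf v$ indices. For a constant $K$, we require

$$\left|\mathbf t_0-\tfrac\rho2\hat E\{\mathbf z\}\right|\le\frac{\rho}{2R},\qquad\|\mathbf M\|\le2,\qquad\|\mathbf M-\mathbf U\|_F\le\rho^2\sqrt r \tag{6}$$

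$$\Big\|\sum_a\mathbf T_{ja}\mathbf T_{ja}^T\Big\|\le K^2,\qquad\Big\|\sum_a\mathbf T_{ja}^T\mathbf T_{ja}\Big\|\le K^2\qquad(2\le j\le d). \tag{7}$$

This is a semidefinite feasibility problem in $\boldsymbol\chi$ and the Gram matrices of the $\omega_k$. We take any solution and form the seminorm

$$N(\mathbf v)=\sum_{j=2}^d\|\mathbf T_j[\mathbf v]\|.$$

A *trial* begins by drawing a zero-mean Gaussian vector $\boldsymbol\xi\in\mathbb R^r$ with covariance $(c_1^2/\log n)\mathbf I$, for a small constant $c_1$, and computing

$$\mathbf w^0\in\arg\min_{\mathbf w\in\mathcal K_1}N(\mathbf M^T\mathbf w-\boldsymbol\xi). \tag{8}$$

### C. Refinement Step

The trial continues by collecting observations on which the source approximated by $\mathbf w^0$ is almost zero. Let

$$\mathcal B=\{\mathbf w\in\mathcal K:\ \hat E|y_{\mathbf w}-y_{\mathbf w^0}|\le\delta_0\},\qquad\delta_0=c_0/400.$$

For an integer $q$ of order $\log(n/\epsilon)$, put

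$$\vartheta=\frac1{16nR},\qquad\lambda_l=\frac{8}{c_0}2^{-l},\qquad\pi_*=\frac{c_0}2\Big(\frac{\gamma^5}4\Big)^q.$$

For a unit vector $\mathbf b$, let $\varphi_{\mathbf b}$ equal $0$ when $|y_{\mathbf b}|\le\vartheta$, equal $1$ when $|y_{\mathbf b}|\ge2\vartheta$, and be linear in $|y_{\mathbf b}|$ in between. With small tolerances $\eta$ and $\epsilon_2$, we start from $\mathbf Q=\mathbf 0$ and proceed as follows.

1) If the second smallest eigenvalue of $\mathbf Q$ exceeds $\vartheta^2$, go to 4). Otherwise, take an $\eta$-net of the unit circle in a plane spanned by eigenvectors for the two smallest eigenvalues.

2) For each $\mathbf b$ in the net, compute for $l=0,\ldots,q$

$$\psi_l=\varphi_{\mathbf b}\,1\{y_{\mathbf w^l}\le\lambda_l\},\qquad\pi_l=\hat E\{\psi_l\},\qquad\mathbf w^{l+1}\in\arg\min_{\mathbf w\in\mathcal B}\hat E\{\psi_l\,y_{\mathbf w}\}. \tag{9}$$

3) If no $\mathbf b$ gives $\pi_q\ge\pi_*$, abandon the trial. Otherwise choose one that does, add $\hat E\{\psi_q\mathbf z\mathbf z^T\}/\pi_q$ to $\mathbf Q$, and return to 1).

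4) Minimize $\mathbf w^T\mathbf Q\mathbf w$ over $\mathbf w\in\mathcal K$ with $\hat E\{y_{\mathbf w}\}=1$. *Accept* the minimizer if the minimum is at most $\epsilon_2^2$.

We run up to $(n/\epsilon)^C$ trials, stopping when one accepts a vector at distance at least $1/(2R)$ from every earlier estimate. This vector is the new estimate.

### D. Main Theorem

*Theorem 1:* For every $\gamma$ and $\kappa$ there is a constant $C$ with the following property. Let $\mathbf s$ be any nonnegative random vector satisfying (2) and (3), and let $\mathbf A$ be any invertible matrix. Using at most $(n/\epsilon)^C$ observations and arithmetic operations, the algorithm returns, with probability at least $1-\epsilon$, a matrix $\mathbf W$ with rows $\hat{\mathbf w}_j^T$ such that

$$\|\mathbf{WVA}-\mathbf P\|_F\le\epsilon$$

for some permutation matrix $\mathbf P$.

*Remark:* The conditioning in (2) cannot simply be dropped, even for uncorrelated sources. Let $\mathbf s$ be uniform on the unit ball centered at $(1,1,1)^T$. Its components are nonnegative and uncorrelated, and their density $\frac34t(2-t)$ on $[0,2]$ satisfies the unconditional form of (2). However, every rotation about the diagonal preserves the law of $\mathbf s$, so $\mathbf A$ cannot be identified.

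## III. Analysis of the Algorithm

### A. Consequences of Well-Groundedness

Put $\alpha=\log_2(1/\gamma)$, and let $\mathcal F$ be the $\sigma$-field generated by any set of sources other than $s_i$. Averaging and iterating (2) gives

$$\Pr(s_i\le\delta t\mid\mathcal F)\ge\gamma\delta^\alpha\Pr(s_i\le t\mid\mathcal F),\qquad0<\delta\le1. \tag{10}$$

Take $t=1/\Delta$ and $\delta=\Delta^2$, where $0<\Delta<1$. Since $\Pr(s_i>1/\Delta)\le\Delta$, every event $G\in\mathcal F$ satisfies

$$\Pr(G)\le\Delta+\gamma^{-1}\Delta^{-2\alpha}\Pr(G,\ s_i\le\Delta). \tag{11}$$

*Lemma 1:* There is a constant $c_0\in(0,1)$ such that $\Pr(|s_i-f|\ge1/8)\ge c_0$ for every function $f$ of $\mathbf s_{-i}$. Consequently, for all $\mathbf w$ and $j$,

$$\Pr(|y_{\mathbf w}|\ge|h_j|/8)\ge c_0,\qquad|h_j|\le(8/c_0)E|y_{\mathbf w}|. \tag{12}$$

Under (4), there is a constant $R\ge1$ with $|\mathbf a_j|\le R$ and $|\mathbf w_j|\le R/2$.

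*Proof:* Let $b=8\sqrt\kappa$. The Paley–Zygmund inequality gives $\Pr(s_i\ge1/2)\ge2/b$, and Markov's inequality gives $\Pr(s_i>b)\le1/b$. Hence $X=\Pr(1/2\le s_i\le b\mid\mathbf s_{-i})$ has mean at least $1/b$. If $s_i'$ is a conditionally independent copy of $s_i$ given $\mathbf s_{-i}$, then (10) yields

$$\Pr(s_i\ge1/2,\ s_i'\le1/4)\ge\gamma(4b)^{-\alpha}E\{X^2\}\ge\gamma(4b)^{-\alpha}b^{-2}=:2c_0.$$

On this event, one of $s_i,s_i'$ is at distance at least $1/8$ from $f$. This proves the first claim, and (12) follows. Finally, (4) gives $E|y_{\mathbf w}|\le\sqrt2|\mathbf w|$, so $|\mathbf a_j|\le8\sqrt2/c_0$. It also gives $|\mathbf w_j|^2\le2E\{s_j^2\}\le2\sqrt\kappa$. ∎

By (12), $E\{\mathbf x\mathbf x^T\}$ is nonsingular. Whenever (4) holds, the expansion $\mathbf z=\sum_j\mathbf a_js_j$ gives $E|\mathbf z|^4\le\kappa(nR)^4$. Applying this to the exactly whitened data and using Chebyshev's inequality, we see that a first batch of polynomial size ensures (4) with probability at least $1-\epsilon/2$. We assume (4) from now on.

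Next, a batch size $p$ polynomial in $n/(\epsilon\eta)$ ensures the following, with probability at least $1-\epsilon/(6n)$.

- (S1) Every Boolean combination of at most four half-spaces has sample frequency within $\eta$ of its probability.
- (S2) For every $\mathbf w$, the sample means of $y_{\mathbf w}$ and $|y_{\mathbf w}|$ are within $\eta|\mathbf w|$ of their expectations.
- (S3) $\hat E|\mathbf z|^4\le Cn^5/\epsilon$.

These follow, respectively, from the Vapnik–Chervonenkis inequality, from symmetrization and contraction, and from Markov's inequality [20]. We assume them when analyzing a round.

We shall choose $\eta$ last, as a sufficiently high constant power of $\epsilon/n$. A quantity is *negligible*, written $\mathrm{negl}$, if it is bounded by $(n/\epsilon)^C\eta^\beta$ for constants $C,\beta>0$ that do not depend on this choice.

The next lemma says that a nonnegative output stays almost nonnegative when any one source is deleted from it.

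*Lemma 2:* For every $\mathbf w\in\mathcal K$ and every $j$, the quantity $\hat E\{(y_{\mathbf w}-h_js_j)_-^2\}$ is negligible.

*Proof:* Let $u=y_{\mathbf w}-h_js_j$ and $G=\{u<-R^2\Delta\}$, where $\Delta=\eta^{1/(2\alpha+1)}$. The event $G$ depends only on $\mathbf s_{-j}$. Since $|h_j|\le R^2$, the event $G\cap\{s_j\le\Delta\}$ implies $y_{\mathbf w}<0$, which has probability at most $\eta$ by (S1). Thus (11) gives $\Pr(G)\le C\Delta$, and by (S1) the sample frequency of $G$ is also at most $C\Delta$. As $|u|\le C|\mathbf z|$, we obtain

$$\hat E\{u_-^2\}\le R^4\Delta^2+C(\Delta\,\hat E|\mathbf z|^4)^{1/2}.$$

This is negligible by (S3). ∎

For the rest of the analysis we fix a round and suppose that

$$|\hat{\mathbf w}_j-\mathbf w_j|\le\epsilon_1:=\frac{\epsilon\rho^2}{8nR}\qquad(j\in\mathcal J). \tag{13}$$

We relabel the remaining sources as $s_1,\ldots,s_r$. Let $\mathcal F_i$ be generated by the sources in $\mathcal J$ together with $s_1,\ldots,s_{i-1}$.

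A unit vector in the span of $\{\mathbf w_j:j\in\mathcal J\}$ has coefficients of size at most $R$, so it is within $nR\epsilon_1$ of the span of the estimates. The orthogonal complement of the former span is the span of $\mathbf a_1,\ldots,\mathbf a_r$. By considering principal angles, we can therefore choose an orthonormal basis $\mathbf U_0$ of this complement with

$$\|\mathbf U-\mathbf U_0\|\le2nR\epsilon_1\le\rho^2/4. \tag{14}$$

### B. Coupling the Data to a Gaussian Vector

We use the following result of Gozlan and Juillet [16, Theorem 1.2]. Given two laws on $\mathbb R^n$ with finite second moments, some coupling $(\mathbf X,\mathbf Y)$ of them minimizes $E|E\{\mathbf Y\mid\mathbf X\}-\mathbf X|^2$. For such a coupling, $E\{\mathbf Y\mid\mathbf X\}$ is almost surely a $1$-Lipschitz function of $\mathbf X$. Neither law needs to have a density.

*Lemma 3:* For every constant $\rho\in(0,1)$ there is a constant $\sigma\in(0,1)$ such that $\mathbf z$ can be coupled to a standard Gaussian vector $\mathbf g\in\mathbb R^r$ with

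$$E\{\mathbf z\mid\mathbf g\}=E\{\mathbf z\}+\sigma\,\mathbf m(\mathbf g)$$

where $\mathbf m$ is $1$-Lipschitz and $\|\mathbf m(\mathbf g)-\mathbf U_0\mathbf g\|_2\le\rho^2\sqrt r/4$.

*Proof:* We first construct a coupling that has all the stated properties except the Lipschitz bound.

Generate the sources in $\mathcal J$, together with an independent standard Gaussian vector $\mathbf g'\in\mathbb R^r$. Then generate $s_1,\ldots,s_r$ in order, taking $s_i$ to be the quantile of its conditional law given $\mathcal F_i$ at the level given by the Gaussian distribution function of $g_i'$. We have $E\{s_ig_j'\}=0$ for $j>i$.

Let $f_i$ be the value that $s_i$ would take if $g_i'=0$. Then $f_i$ is $\mathcal F_i$-measurable and $(s_i-f_i)g_i'\ge0$. Lemma 1 and the bound $\Pr(|g_i'|<c_0/2)\le c_0/2$ give

$$E\{s_ig_i'\}=E\{|s_i-f_i|\,|g_i'|\}\ge c_0^2/32.$$

The triangular matrix $\mathbf L_0=[E\{s_ig_j'\}]$ therefore has determinant at least $(c_0^2/32)^r$.

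Since $\mathbf g'$ is independent of the sources in $\mathcal J$, we can write

$$E\{\mathbf z\mid\mathbf g'\}-E\{\mathbf z\}=\mathbf U_0\big(\mathbf L\mathbf g'+\mathbf e(\mathbf g')\big),\qquad\mathbf L=\mathbf U_0^T[\mathbf a_1\cdots\mathbf a_r]\mathbf L_0$$

where $\mathbf e$ contains only Hermite components of degree at least two. By (4), $\|\mathbf L\|\le2$ and $\|\mathbf e\|_2\le\sqrt{2r}$. The inverse of $\mathbf U_0^T[\mathbf a_1\cdots\mathbf a_r]$ has rows $\mathbf w_i^T\mathbf U_0$, each of norm at most $R$. Hadamard's inequality now shows that $|\det\mathbf L|\ge C^{-r}$.

It follows that, for $0<\lambda<1$, at most $Cr/\log(1/\lambda)$ singular values of $\mathbf L$ are below $\lambda$. Let $\boldsymbol\Pi$ project onto the left singular vectors belonging to the other singular values. For $\sigma<\lambda$, put $\mathbf B=\sigma\mathbf L^{-1}\boldsymbol\Pi$, so that $\|\mathbf B\|\le\sigma/\lambda$. With a new independent standard Gaussian vector $\mathbf g''$, define

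$$\mathbf g=\mathbf B^T\mathbf g'+(\mathbf I-\mathbf B^T\mathbf B)^{1/2}\mathbf g''.$$

Then $\mathbf g$ is standard Gaussian and $E\{\mathbf g'\mid\mathbf g\}=\mathbf B\mathbf g$. Conditioning on $\mathbf g$ acts on Hermite components of degree $j$ through the $j$th tensor power of $\mathbf B$, so it multiplies their norm by at most $\|\mathbf B\|^j$. Hence

$$\big\|E\{\mathbf z\mid\mathbf g\}-E\{\mathbf z\}-\sigma\mathbf U_0\mathbf g\big\|_2\le\sigma\sqrt{\frac{Cr}{\log(1/\lambda)}}+\frac{\sigma^2}{\lambda^2}\sqrt{2r}.$$

Choosing first $\lambda$ and then $\sigma$ small makes this at most $\sigma\rho^2\sqrt r/4$.

Now apply the theorem of Gozlan and Juillet to the laws of $\sigma\mathbf U_0\mathbf g$ and $\mathbf z-E\{\mathbf z\}$. The optimal coupling has no larger error, and its conditional mean has the required Lipschitz form. ∎

Let $\phi$ be the standard Gaussian density on $\mathbb R^r$, and let $\mathbf H_j=(-1)^j\nabla^j\phi/\phi$ be the Hermite tensors. For $j\ge1$ and any tensor $\mathbf S$, the variable $\langle\mathbf H_j(\mathbf g),\mathbf S\rangle$ has mean zero and variance at most $j!\|\mathbf S\|_F^2$. For a unit vector $\mathbf v$, we have $\langle\mathbf H_j(\mathbf g),\mathbf v^{\otimes j}\rangle=H_j(\mathbf v^T\mathbf g)$, where $H_j$ is the monic Hermite polynomial.

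*Lemma 4:* Let $\mathbf m:\mathbb R^r\to\mathbb R^n$ be $1$-Lipschitz with $E\{\mathbf m(\mathbf g)\}=\mathbf 0$, and let $\mathbf C_j=E\{\mathbf m(\mathbf g)\otimes\mathbf H_j(\mathbf g)\}$. Viewed as an $n\times r^j$ matrix, $\mathbf C_j$ has norm at most $\sqrt{j!}$. For $j\ge2$, viewed as an $nr\times r^{j-1}$ matrix, it has norm at most $4\sqrt{j!}$.

*Proof:* The Gaussian Poincaré inequality gives $\|\mathbf w^T\mathbf m\|_2\le|\mathbf w|$. The first bound follows by the Cauchy–Schwarz inequality.

For the second, let $\mathbf G$ be an $n\times r$ matrix with $\|\mathbf G\|_F=1$, and put $\mathbf u=\mathbf G^T\mathbf m$. Integration by parts gives

$$\langle\mathbf C_j,\mathbf G\otimes\mathbf S\rangle=E\{(\operatorname{div}\mathbf u)\,\langle\mathbf H_{j-1},\mathbf S\rangle\}$$

so it suffices to show that $\operatorname{div}\mathbf u$ has standard deviation at most $4$. We have $\|\nabla\mathbf u\|_F\le1$, and hence $\|\mathbf u\|_2\le1$. The second-order Stein identity, valid for Lipschitz vector fields [21], gives

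$$E\{(\mathbf g^T\mathbf u-\operatorname{div}\mathbf u)^2\}=E|\mathbf u|^2+E\{\operatorname{tr}((\nabla\mathbf u)^2)\}\le2.$$

The Poincaré inequality also gives

$$\operatorname{Var}(\mathbf g^T\mathbf u)\le E|\mathbf u+(\nabla\mathbf m)^T\mathbf G\mathbf g|^2\le4.$$

The standard deviation of $\operatorname{div}\mathbf u$ is therefore at most $2+\sqrt2$. ∎

### C. Success of the Search Step

*Lemma 5:* For every constant $\rho\in(0,1)$ there are constants $d$ and $K$ such that (5)–(7) is feasible, with probability at least $1-\epsilon/(6n)$, whenever $p\ge(n/\epsilon)^C$.

*Proof:* Take the coupling of Lemma 3, put $t=4/(\rho\sigma)$, and let

$$f(x)=\sum_{j=0}^d\frac{t^j}{j!}H_j(x).$$

We claim that $f\ge-1$ for large even $d$. Since $H_j'=jH_{j-1}$, we have $f'=t(f-t^dH_d/d!)$. At a global minimum, therefore, $f=t^dH_d/d!$. All zeros of $H_d$ lie in $[-2\sqrt d,2\sqrt d]$, so $H_d\ge-(4\sqrt d)^d$ everywhere. The claim follows because $(4t\sqrt d)^d/d!\to0$. Fix such a $d$. Being a nonnegative polynomial in one variable, $1+f$ is a sum of squares.

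Let $\omega(\mathbf v)=(\rho/4)(1+f(\mathbf v^T\mathbf g))$. For $|\mathbf v|=1$,

$$E\{\omega(\mathbf v)\mathbf z\}=\frac\rho2E\{\mathbf z\}+\mathbf C_1\mathbf v+\sum_{j=2}^d\frac{t^{j-1}}{j!}\mathbf C_j\mathbf v^{\otimes j}. \tag{15}$$

As polynomials, the two sides thus differ by a multiple of $1-|\mathbf v|^2$, which defines $\boldsymbol\chi$. Lemma 4 gives $\|\mathbf C_1\|\le1$. Lemma 3, Bessel's inequality and (14) give $\|\mathbf C_1-\mathbf U\|_F\le\rho^2\sqrt r/2$. The two quantities in (7) are the squared norms of the two matrix arrangements in Lemma 4. So the coefficients in (15) satisfy (7) with $4t^d$ in place of $K$, and we take $K=5t^d$.

Now attach to each observation $\mathbf z_k$ a vector $\mathbf g_k$ drawn from the conditional law of $\mathbf g$ given $\mathbf z_k$, and let $\omega_k$ be the corresponding polynomial. These vectors are used only in this proof. The polynomial $\omega(\mathbf v)\mathbf z$ has at most $n^C$ coefficients, each with second moment at most $n^C$. By Chebyshev's inequality, replacing expectations by sample means changes the coefficients by less than the slack in (6) and (7), with the stated probability. ∎

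The solution found by the algorithm may be unrelated to the one just constructed. The next lemma shows that any solution will serve.

*Lemma 6:* Let $c_1$ be a sufficiently small constant. For any solution of (5)–(7) and any $i$, a trial gives

$$|\mathbf M^T(\mathbf w^0-\mathbf w_i)|\le5\rho$$

with probability at least $n^{-C}$.

*Proof:* Let $\mathbf w\in\mathcal K_1$ and $|\mathbf v|=1$. The inner product of $\mathbf w$ with the left side of (5) is nonnegative, and $\mathbf w^T\mathbf t_0\le2\rho$ by (6). Thus $-\mathbf w^T\mathbf M\mathbf v\le2\rho+RN(\mathbf v)$. Changing the sign and scale of $\mathbf v$, we obtain

$$|\mathbf w^T\mathbf M\mathbf v|\le2\rho|\mathbf v|+RN(\mathbf v)\qquad(\mathbf w\in\mathcal K_1,\ \mathbf v\in\mathbb R^r). \tag{16}$$

The matrix Gaussian series inequality [22, Theorem 4.1.1] states that matrices satisfying (7) obey

$$E\Big\|\sum_ag_a\mathbf T_{ja}\Big\|\le K\sqrt{2\log(n+r^{j-1})}.$$

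Let $\tau=\rho^2/(6R)$. For small $c_1$ it follows that $\Pr(N(\boldsymbol\xi)\le\tau)\ge1/2$.

The set $\{N\le\tau\}$ is symmetric, and $|\mathbf M^T\mathbf w_i|\le R$. Averaging the Gaussian densities for the two shifts $\pm\mathbf M^T\mathbf w_i$, and using $\cosh\ge1$, gives

$$\Pr\big(N(\boldsymbol\xi-\mathbf M^T\mathbf w_i)\le\tau\big)\ge\frac12\exp\Big(-\frac{R^2\log n}{2c_1^2}\Big)\ge n^{-C}.$$

Suppose that this event occurs, and put $\mathbf v=\mathbf M^T(\mathbf w^0-\mathbf w_i)$. Since $\mathbf w_i\in\mathcal K_1$ by (S2), we have $N(\mathbf v)\le3\tau$, even if (8) is solved only to accuracy $\tau$. Applying (16) to $\mathbf w^0$ and to $\mathbf w_i$ gives $|\mathbf v|^2\le4\rho|\mathbf v|+\rho^2$, and so $|\mathbf v|\le5\rho$. ∎

Lemma 6 does not control the error in directions that $\mathbf M^T$ nearly annihilates. We now show that, for at least one source, nonnegativity controls this error as well.

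*Lemma 7:* Let $\rho$ be a sufficiently small constant. For every $\mathbf M$ satisfying (6), there is an $i\le r$ such that

$$\mathbf w\in\mathcal K_1,\quad|\mathbf M^T(\mathbf w-\mathbf w_i)|\le5\rho\quad\Longrightarrow\quad\hat E|y_{\mathbf w}-s_i|\le\delta_0.$$

*Proof:* In this proof the batch is fixed, probabilities refer to a new observation, and the constants in $O(\cdot)$ do not depend on $\rho$.

At most $\rho^2r$ singular values of $\mathbf M-\mathbf U$ exceed $\rho$. Let $\mathcal V$ be the image under $\mathbf U$ of the span of their right singular vectors. Let $\mathbf Y$ be the projection of $\mathbf z$ onto $\mathcal V$, plus independent Gaussian noise in $\mathcal V$ with variance $\rho$ in each direction. By (4) and the capacity bound for the Gaussian channel [23], the mutual information satisfies

$$I(\mathbf s;\mathbf Y)\le\tfrac12\rho^2r\log(1+2/\rho)\le\rho r.$$

By the chain rule, $I(s_i;\mathbf Y\mid\mathcal F_i)\le\rho$ for some $i\le r$. Fix this $i$, and draw $s_i'$ from the law of $s_i$ given $\mathcal F_i$, conditionally independently of $\mathbf Y$. By Pinsker's inequality, replacing $s_i$ by $s_i'$ changes the probability of any event determined by $s_i$, $\mathbf Y$ and $\mathcal F_i$ by at most $\sqrt\rho$.

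Now let $\mathbf w$ satisfy the hypotheses, and put $\mathbf d=\mathbf w-\mathbf w_i$. From

$$\mathbf U^T\mathbf d=\mathbf M^T\mathbf d-(\mathbf M-\mathbf U)^T\mathbf d$$

we see that $\mathbf U\mathbf U^T\mathbf d$ is within $O(\rho)$ of its projection $\mathbf d_{\mathcal V}$ onto $\mathcal V$, where $|\mathbf d_{\mathcal V}|\le2R$. By (14), $(\mathbf I-\mathbf U\mathbf U^T)\mathbf d$ is within $O(\rho)$ of a combination $\sum_{j\in\mathcal J}b_j\mathbf w_j$. Therefore the variables

$$D=y_{\mathbf w}-s_i,\qquad D'=\mathbf d_{\mathcal V}^T\mathbf Y+\sum_{j\in\mathcal J}b_js_j$$

satisfy $\|D-D'\|_2=O(\sqrt\rho)$.

Fix $\Delta\in(0,1)$. By (S1) and Chebyshev's inequality,

$$\Pr(D'<-2\Delta,\ s_i\le\Delta)\le\Pr(y_{\mathbf w}<0)+\Pr(|D-D'|>\Delta)=O(\rho/\Delta^2).$$

We may replace $s_i$ here by $s_i'$ at a cost of $\sqrt\rho$. The variable $s_i'$ satisfies (10) conditionally on both $\mathcal F_i$ and $\mathbf Y$, which together determine $D'$. The argument for (11) therefore applies, and gives

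$$\Pr(D<-3\Delta)\le\Pr(D'<-2\Delta)+O(\rho/\Delta^2)\le\Delta+O(\sqrt\rho\,\Delta^{-2\alpha-2}).$$

This is at most $2\Delta$ when $\rho$ is small enough. Since $\|D\|_2=O(1)$, we then have $E\{D_-\}=O(\sqrt\Delta)$. Also $E\{D\}\le2\rho$ by (S2), so

$$E|D|=E\{D\}+2E\{D_-\}\le2\rho+O(\sqrt\Delta).$$

Choose first $\Delta$ and then $\rho$ so that this is at most $\delta_0/2$. The result follows from (S2). ∎

We now fix $\rho$ as in Lemma 7, and then $\sigma$, $d$, $K$ and $c_1$ as in the preceding lemmas.

### D. Correctness of the Refinement Step

We first show that a poor starting point cannot cause a wrong vector to be accepted.

*Lemma 8:* Every trial makes at most $Cn(q+\log(n/\epsilon))$ additions to $\mathbf Q$, where $C$ does not depend on $q$. Let $\epsilon_2=\epsilon_1/(C'n^2)$ for a sufficiently large constant $C'$. Then any accepted vector is within $\epsilon_1$ of some $\mathbf w_j$. More precisely, there is a $j$ with $\mathbf w_j^T\mathbf Q\mathbf w_j\le9n^2\epsilon_2^2$, and the conclusion holds for every such $j$.

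*Proof:* Consider an addition $\Delta\mathbf Q$ made using the vector $\mathbf b$. We have $\mathbf b^T\mathbf Q\mathbf b\le\vartheta^2$, while $\mathbf b^T\Delta\mathbf Q\,\mathbf b\ge\vartheta^2$ by the definition of $\varphi_{\mathbf b}$. Hence $\det(\mathbf Q+\vartheta^2\mathbf I)$ grows by a factor of at least $3/2$. Each addition has trace at most $\hat E|\mathbf z|^2/\pi_*$, so after $k$ additions

$$(3/2)^k\le\Big(1+\frac{k\,\hat E|\mathbf z|^2}{\pi_*\vartheta^2}\Big)^n.$$

Together with (S3), this gives the bound on $k$.

Suppose that $\mathbf w$ is accepted. Since $\sum_jh_j=E\{y_{\mathbf w}\}\ge1/2$, some $h_j$ is at least $1/(2n)$. For this $j$,

$$0\le s_j\le2n\big(y_{\mathbf w}+(y_{\mathbf w}-h_js_j)_-\big).$$

The matrix $\mathbf Q$ is a sample average of $\mathbf z\mathbf z^T$ with weights in $[0,k/\pi_*]$, and $k/\pi_*\le(n/\epsilon)^C$. Lemma 2 therefore gives

$$\mathbf w_j^T\mathbf Q\mathbf w_j\le8n^2\epsilon_2^2+\mathrm{negl}\le9n^2\epsilon_2^2.$$

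Now take any $j$ satisfying this last bound, and let $\mathbf e$ be a unit eigenvector for the smallest eigenvalue of $\mathbf Q$. All other eigenvalues exceed $\vartheta^2$. Thus $\mathbf w$ and $\mathbf w_j$ are within $\zeta=3n\epsilon_2/\vartheta$ of vectors $a\mathbf e$ and $a'\mathbf e$, respectively, where $|a|,|a'|\le R$. Both outputs have sample mean $1+O(\eta)$, and $|\hat E\{\mathbf z\}|\le2$, so

$$a\,\hat E\{y_{\mathbf e}\}=1+O(\zeta),\qquad a'\hat E\{y_{\mathbf e}\}=1+O(\zeta).$$

It follows that $|\hat E\{y_{\mathbf e}\}|\ge1/(2R)$ and $|a-a'|=O(\zeta)$. Hence $|\mathbf w-\mathbf w_j|=O(n^2\epsilon_2)$, which is at most $\epsilon_1$ for large $C'$. ∎

*Lemma 9:* Let $q=\lceil C\log(n/\epsilon)\rceil$ with $C$ sufficiently large. If $\hat E|y_{\mathbf w^0}-s_i|\le\delta_0$, then the trial accepts a vector within $\epsilon_1$ of $\mathbf w_i$.

*Proof:* The hypothesis gives $\mathbf w_i\in\mathcal B$. By (S2), every $\mathbf w\in\mathcal B$ has $E|y_{\mathbf w}-s_i|\le3\delta_0$, so (12) gives $|h_i-1|\le1/16$. For any run of (9), write

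$$y_{\mathbf w^l}=h^ls_i+u^l$$

where $u^l$ is a linear function of the other sources. By Lemma 2, $\hat E\{(u_-^l)^2\}$ is negligible. Moreover,

$$s_i\le2\lambda_l+2u_-^l\qquad\text{wherever }\psi_l>0. \tag{17}$$

We first show that the trial is never abandoned. The plane chosen in step 1) contains a unit vector $\mathbf b^*$ orthogonal to $\mathbf a_i$, and $\varphi_{\mathbf b^*}$ is then a function of $\mathbf s_{-i}$. Let $\mathbf b$ be a point of the net within $\eta$ of $\mathbf b^*$. Since $|\varphi_{\mathbf b}-\varphi_{\mathbf b^*}|\le\eta|\mathbf z|/\vartheta$, exchanging these weights has a negligible effect on the weighted frequency of any event.

Some source has a coefficient of size at least $1/(nR)$ in $y_{\mathbf b^*}$, because $|\mathbf b^*|=1$ and $|\mathbf w_j|\le R$. So (12) gives $\Pr(\varphi_{\mathbf b^*}=1)\ge c_0$. The sample frequency of $y_{\mathbf w^0}>\lambda_0$ is at most $2/\lambda_0=c_0/4$. Hence $\pi_0\ge c_0/2$ for this $\mathbf b$.

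Comparing $\mathbf w^{l+1}$ with $\mathbf w_i$ in (9), and using (17), we find

$$\hat E\{\psi_lu^{l+1}\}\le\tfrac1{16}\hat E\{\psi_ls_i\}+\mathrm{negl}\le\lambda_l\pi_l/8+\mathrm{negl}.$$

By Lemma 2, the same bound holds with $u^{l+1}$ replaced by its positive part. Division by $\lambda_l$ preserves negligibility for $l\le q$. Markov's inequality thus shows that the event $u^{l+1}>\lambda_l/4$ has $\psi_l$-weight at most $\pi_l/2+\mathrm{negl}$. By (17), the event $s_i>4\lambda_l$ has negligible $\psi_l$-weight. Therefore

$$\hat E\big\{\varphi_{\mathbf b^*}1\{u^{l+1}\le\lambda_l/4,\ s_i\le4\lambda_l\}\big\}\ge\pi_l/2-\mathrm{negl}.$$

The weight $\varphi_{\mathbf b^*}$ is an average of indicators of events $\{|y_{\mathbf b^*}|>t\}$. So (S1), which holds uniformly over half-spaces, lets us pass between sample means and expectations in this expression. Both $\varphi_{\mathbf b^*}$ and $u^{l+1}$ are functions of $\mathbf s_{-i}$. Applying (2) five times and returning to the sample gives

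$$\hat E\big\{\varphi_{\mathbf b^*}1\{u^{l+1}\le\lambda_l/4,\ s_i\le\lambda_l/8\}\big\}\ge\gamma^5\pi_l/2-\mathrm{negl}.$$

On this event $y_{\mathbf w^{l+1}}\le\lambda_{l+1}$. Thus $\pi_{l+1}\ge\gamma^5\pi_l/2-\mathrm{negl}$. Once $\eta$ is small enough, induction gives $\pi_l\ge(c_0/2)(\gamma^5/4)^l$ for all $l\le q$. In particular $\pi_q\ge\pi_*$, so the trial reaches step 4).

Whichever $\mathbf b$ is actually chosen in step 3), inequality (17) shows that the addition increases $\mathbf w_i^T\mathbf Q\mathbf w_i$ by at most $8\lambda_q^2+\mathrm{negl}\le9\lambda_q^2$. By Lemma 8, the final matrix satisfies

$$\mathbf w_i^T\mathbf Q\mathbf w_i\le Cn\big(q+\log(n/\epsilon)\big)4^{-q}\le\epsilon_2^2/4$$

for the stated choice of $q$. The vector $\mathbf w_i/\hat E\{s_i\}$ is feasible in step 4), with value at most $\epsilon_2^2/2$. The minimizer is therefore accepted, and Lemma 8 places it within $\epsilon_1$ of $\mathbf w_i$. ∎

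We can now combine the two steps.

*Proof of Theorem 1:* With the constants fixed as above, choose $\epsilon_1$, $\epsilon_2$, $q$, $\eta$ and $p$ in that order. Suppose that (13) holds at the start of a round. Except with probability $\epsilon/(3n)$, properties (S1)–(S3) hold and the semidefinite program is feasible.

Let $i$ be the remaining source supplied by Lemma 7. By Lemmas 6, 7 and 9, each trial accepts an estimate of $\mathbf w_i$ with probability at least $n^{-C}$. Polynomially many independent trials reduce the probability of never doing so to $\epsilon/(6n)$.

By Lemma 8, every accepted vector is within $\epsilon_1$ of some $\mathbf w_j$. For $j\ne k$ we have $\mathbf a_j^T(\mathbf w_j-\mathbf w_k)=1$, and hence $|\mathbf w_j-\mathbf w_k|\ge1/R$. The distance test therefore correctly distinguishes new sources from old ones, and (13) holds for the next round with the same $\epsilon_1$.

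The total failure probability, including pre-whitening, is at most $\epsilon$. After $n$ rounds, every entry of $\mathbf{WVA}-\mathbf P$ has size at most $R\epsilon_1$ for a suitable permutation matrix $\mathbf P$. This gives the stated accuracy.

Finally, the algorithm solves polynomially many convex programs of polynomial size. Each can be confined to a ball of polynomial radius, and its feasible set contains a ball of inverse polynomial radius within its affine hull. For (5)–(7), this follows from the slack in Lemma 5, after adding a small multiple of the identity to each Gram matrix. For the other programs, it follows because $\mathcal K$ contains the ball of radius $1/(2nR)$ about $n^{-1}\sum_j\mathbf w_j$, and a feasible point can be moved slightly toward this ball. The ellipsoid method [24] thus finds feasible points with objective error at most $\eta$ in polynomial time. Such errors are absorbed in the estimates above. ∎

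## IV. Examples

### A. Sources With a Hidden Context

Suppose that the sources are independent given an unobserved variable $\boldsymbol\theta$, and that each of their conditional distribution functions satisfies $F(t/2)\ge\gamma F(t)$. This inequality is preserved by mixing, so (2) holds whatever the dimension and distribution of $\boldsymbol\theta$.

For example, let $s_i=\theta_i\xi_i$, where $\boldsymbol\theta$ is a nonnegative random vector and the $\xi_i$ are gamma variables of shape $a$, independent of each other and of $\boldsymbol\theta$. This is a familiar model for speckled images and power spectra. A change of variable shows that we may take $\gamma=2^{-a}$. Theorem 1 then applies under arbitrary dependence among the $\theta_i$, provided that the ratios $E\{\theta_i^4\}/(E\{\theta_i\})^4$ are bounded.

The underlying signals need not even be random.

*Corollary 1:* Fix $a$ and $\kappa$. Let $\boldsymbol\Theta$ be any nonnegative $n\times P$ matrix in which each row has mean one and mean fourth power at most $\kappa$. Let $S_{ik}=\Theta_{ik}\xi_{ik}$, where the $\xi_{ik}$ are independent gamma variables of shape $a$ and mean one. There is a $C=C(a,\kappa)$ such that, if $P\ge(n/\epsilon)^C$, the sources can be separated from $\mathbf{AS}$ in polynomial time, to accuracy $\epsilon$ and with probability at least $1-2\epsilon$.

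*Proof:* Apply Theorem 1 to the law obtained by choosing a uniformly random column of $\boldsymbol\Theta$ and multiplying it by fresh gamma variables. If this requires $p'$ observations, draw $p'$ columns of $\mathbf{AS}$ with replacement. The two experiments can be coupled to agree unless a column is repeated, which has probability at most $p'^2/P\le\epsilon$. ∎

### B. Interacting Sources

Start with independent sources satisfying (2) and (3), and reweight their joint law by a factor proportional to $e^{-\Psi(\mathbf s)}$. Suppose only that $\Psi$ is measurable and changes by at most $L$ when a single coordinate is changed.

Each conditional law then has density between $e^{-L}$ and $e^L$ with respect to the original law of that source. After rescaling, (2) and (3) hold with constants $\gamma e^{-2L}$ and $\kappa e^{5L}$. This covers Markov random fields of bounded degree with bounded potentials at any fixed temperature, including those with long-range dependence. The algorithm needs to know neither the graph nor the potentials.

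If the original sources are gamma variables of large shape and $\Psi$ is smooth, the joint density is many times continuously differentiable on all of $\mathbb R^n$. In this case there are no exact zeros, and no jumps in the density, from which the mixing matrix could be read.

## V. Discussion

The two steps of the algorithm use well-groundedness differently. The search step needs only that each source retain some randomness, and some probability of being small, given the sources that precede it in some ordering. The full strength of (2) is used in refinement, where it both improves a rough estimate and certifies the result.

The exponent in Theorem 1 is very large, and we do not propose the algorithm for practical use in its present form. The theorem also makes no claim about convergence of the nonnegative PCA rule of [3]. Some departure from that approach is necessary here, because an orthogonal transformation of data with identity covariance has uncorrelated outputs. It would be interesting to know whether a simple online rule can match the guarantee.

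We have assumed noiseless observations and sources whose lower limit is zero. Additive noise and unknown offsets remain to be treated.

## VI. Conclusion

We have proved that nonnegative sources with bounded fourth moments can be separated in polynomial time whenever they are conditionally well grounded. The algorithm needs no initial estimate, and it allows any invertible mixing matrix and any dependence compatible with this condition. Thus well-groundedness, which was introduced as a supplement to independence, is in its conditional form enough to replace it.
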